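# A leave-one-out proof of the simultaneous false discovery proportion bound for sorted p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich and Ramdas (2020) showed that an explicit multiple of the regularized Benjamini–Hochberg estimate bounds the false discovery proportion (FDP) at all p-value thresholds at once, with probability at least $1-\alpha$. Their proof compares an empirical process with a Poisson process and requires $\alpha\le 0.31$. We give a short elementary proof. Removing the p-value at which the empirical count most exceeds a line gives a recursion in the number of nulls, and the theorem follows by a one-line induction. No Poisson process, martingale or special function is used. The proof covers every $\alpha\in(0,1)$, as Katsevich and Ramdas expected on numerical grounds, and every regularization constant.

**Keywords:** false discovery proportion, multiple testing, post hoc confidence bounds, boundary crossing, leave-one-out.

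## 1. Introduction

### 1.1. Simultaneous bounds along the sorted path

Let $p_1,\dots,p_n\in[0,1]$ be p-values for hypotheses indexed by $[n]\equiv\{1,\dots,n\}$, and let $\mathcal H_0\subseteq[n]$ be the fixed, unknown set of true nulls. Sorting the p-values as $p_{(1)}\le\dots\le p_{(n)}$ gives a path of rejection sets, each with its own false discovery proportion:

$$
\mathcal R_k\equiv\{j:p_j\le p_{(k)}\},\qquad \mathrm{FDP}(\mathcal R_k)\equiv\frac{|\mathcal R_k\cap\mathcal H_0|}{|\mathcal R_k|}.
$$

The procedure of Benjamini and Hochberg (1995) selects one of these sets, using $np_{(k)}$ to estimate the number of false discoveries. An analyst who wants to choose $k$ after seeing the data needs a confidence bound that holds for all $k$ together (Goeman and Solari, 2011).

Theorem 1 of Katsevich and Ramdas (2020), henceforth KR, supplies such a bound. If the null p-values are valid and independent and $\alpha\le0.31$, then with probability at least $1-\alpha$,

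$$
|\mathcal R_k\cap\mathcal H_0|\le\frac{\log(1/\alpha)}{\log(1+\log(1/\alpha))}\,(1+np_{(k)})\quad\text{for all }k\in[n]. \tag{1}
$$

KR also treat pre-ordered, interactive and online paths. Those results rest on a separate, short supermartingale argument, which we do not revisit. The bound (1) is the one with a long proof. We know of no other proof in the literature, and later work states it with the same restriction on $\alpha$ (Meah, Blanchard and Roquain, 2024).

### 1.2. A proof by removing one p-value

The bound (1) says that the count of null p-values below $t$ stays under a line. If the count crosses the line, its largest excess occurs at one of the null p-values. We remove that p-value and ask where it could have been. Its position determines the height of the maximum in a one-to-one way, and this height lies within one unit of the maximum for the remaining p-values. These two facts bound the crossing probability for $m$ nulls by an average of crossing probabilities for $m-1$ nulls.

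The device of leaving out the maximizer is taken from Soloff, Xiang and Fithian (2024), who use it to compute the probability that a given p-value is the maximizer. Our addition is to keep track of the height of the maximum, which makes an induction possible.

Section 2 states the theorem and proves it in full. Section 3 compares the argument with earlier work, and Section 4 concludes. The appendix proves a complementary tightness result, which the theorem does not depend on.

## 2. Main results

### 2.1. The FDP bound at every confidence level

**Theorem 1.** *Suppose the null p-values are mutually independent and satisfy $\Pr\{p_j\le t\}\le t$ for all $j\in\mathcal H_0$ and $t\in[0,1]$. Fix $\alpha\in(0,1)$ and $a>0$, and define*

$$
c\equiv\frac{\log(1/\alpha)}{a\log\bigl(1+\log(1/\alpha)/a\bigr)},\qquad
\overline{\mathrm{FDP}}(\mathcal R_k)\equiv\frac{\lfloor c\,(a+np_{(k)})\rfloor}{|\mathcal R_k|}.
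$$

*Then*

$$
\Pr\bigl\{\mathrm{FDP}(\mathcal R_k)\le\overline{\mathrm{FDP}}(\mathcal R_k)\text{ for all }k\in[n]\bigr\}\ge1-\alpha. \tag{2}
$$

*Remark 1.* KR's Theorem 1 is the case $a=1$, $\alpha\le0.31$. As there, the null p-values may have different distributions and may have atoms, and the non-null p-values may depend on them arbitrarily. The extension to all $\alpha\in(0,1)$ confirms KR's Remark 1. For example, $a=1$ and $\alpha=1/2$ give a simultaneous median bound with $c\approx1.32$.

### 2.2. The proof

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For a slope $\gamma>0$ and an integer $m\ge0$, define

$$
X_m(t)\equiv\sum_{j=1}^m I(U_j\le t)-\gamma t,\qquad M_m\equiv\max_{0\le t\le1}X_m(t).
$$

The path $X_m$ is right-continuous, jumps up at the sample points, and has slope $-\gamma$ between them. Its maximum is therefore attained, and only at $0$ or at sample points. Note that $M_0=0$.

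**Lemma 1.** *For all $m\ge1$ and $b\ge0$,*

$$
\Pr\{M_m>b\}\le\frac m\gamma\int_0^1\Pr\{M_{m-1}>b-u\}\,du. \tag{3}
$$

*Proof.* Let $E$ be the event that $M_m>b$ and $U_m$ is the rightmost maximizer of $X_m$. A positive maximum can be attained only at sample points, so by symmetry

$$
\Pr\{M_m>b\}\le m\Pr\{E\}. \tag{4}
$$

Condition on $U_1,\dots,U_{m-1}$. Put $f\equiv X_{m-1}+1$, and let $A\subseteq[0,1]$ be the set of values of $U_m$ for which $E$ occurs. When $U_m=s$, we have $X_m=f$ on $[s,1]$, and $X_{m-1}\le X_m\le X_{m-1}+1$ everywhere. Hence every $s\in A$ satisfies

1. $f(t)<f(s)$ for all $t\in(s,1]$, because $s$ is the rightmost maximizer;
2. $f(s)\in J\equiv[M_{m-1},M_{m-1}+1]\cap(b,\infty)$, because $f(s)$ is the value of $M_m$.

By the first property, $f$ is one-to-one on $A$. Also, $f$ consists of finitely many linear pieces, each of which multiplies lengths by $\gamma$. Writing $\operatorname{Leb}$ for Lebesgue measure and using the second property, we get

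$$
\gamma\operatorname{Leb}(A)=\operatorname{Leb}(f(A))\le\operatorname{Leb}(J)=\int_0^1 I(M_{m-1}+u>b)\,du. \tag{5}
$$

Since $\operatorname{Leb}(A)$ is the conditional probability of $E$, taking expectations in (5) and applying (4) gives (3). $\square$

*Proof of Theorem 1.* Take $\gamma=cn$ and $\theta\equiv\log(1+\log(1/\alpha)/a)>0$. By the definition of $c$,

$$
c=\frac{e^\theta-1}{\theta}=\int_0^1e^{\theta u}\,du\qquad\text{and}\qquad e^{-\theta ca}=\alpha.
$$

We claim that for $0\le m\le n$,

$$
\Pr\{M_m>b\}\le e^{-\theta b}\quad\text{for all }b\in\mathbb R. \tag{6}
$$

This is trivial if $b<0$ or $m=0$. Otherwise, Lemma 1 and induction on $m$ give

$$
\Pr\{M_m>b\}\le\frac{m}{cn}\int_0^1e^{-\theta(b-u)}\,du=\frac mn\,e^{-\theta b}\le e^{-\theta b}. \tag{7}
$$

Now label the nulls $1,\dots,m$, let $F_j$ be the distribution function of $p_j$, and put $V(t)\equiv\sum_{j=1}^mI(p_j\le t)$. By independence and the quantile transform, the process $V$ has the same law as $t\mapsto\sum_{j=1}^mI(U_j\le F_j(t))$. The latter is at most $X_m(t)+cnt$, because $F_j(t)\le t$. So (6) yields

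$$
\Pr\{V(t)>c(a+nt)\text{ for some }t\in[0,1]\}\le\Pr\{M_m>ca\}\le\alpha.
$$

Outside this event, the integer $|\mathcal R_k\cap\mathcal H_0|=V(p_{(k)})$ is at most $\lfloor c(a+np_{(k)})\rfloor$ for every $k$. Dividing by $|\mathcal R_k|$ gives (2). $\square$

*Remark 2.* Keeping the factor $m/n$ in (7) shows that the bound fails with probability at most $\alpha|\mathcal H_0|/n$.

### 2.3. Tightness

For the slopes used above, (3) is in fact an equality. As a consequence, the level $\alpha$ is attained up to a logarithmic factor.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $a>0$. Let $\beta_n$ be the probability that the event in (2) fails when all $n$ hypotheses are null and the p-values are independent and uniform. Then $\beta_n$ is nondecreasing in $n$, and*

$$
\frac{\alpha}{1+\log(1/\alpha)/a}\le\lim_{n\to\infty}\beta_n\le\alpha.
$$

The proof is in Appendix A.

## 3. Comparisons to earlier work

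### 3.1. Comparing proof techniques

Both KR's proof and ours reduce the problem to uniform p-values. KR then show that, for $c\ge1.5$, the empirical count is no more likely to cross the line than a Poisson process is. To do so, they condition on the crossing time, extend the Poisson mass function to real arguments, bound the digamma function, and verify four separate analytic claims. They finish with a martingale bound for Poisson processes from Katsevich and Sabatti (2019). The condition $c\ge1.5$ is the source of their restriction on $\alpha$.

Lemma 1 and the line (7) replace all of these steps, including the Poisson bound. They also explain the constant: $c$ is the factor by which averaging over $[b-1,b]$ increases the function $e^{-\theta b}$.

For the related Dvoretzky–Kiefer–Wolfowitz–Massart inequality, which concerns lines of slope $n$, Reeve (2024) gave a short proof and likewise removed a restriction on the confidence level. Le Boudec (2026) gave a further simplification. Reeve's approach constructs a reverse martingale, applies a maximal inequality to get a curved boundary, and tunes a parameter so that the curve lies below the desired line. Our argument works with the line directly and needs none of these steps.

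### 3.2. Sources of the ingredients

The rightmost maximizer of $X_m$ is the rejection threshold of the support line procedure of Soloff, Xiang and Fithian (2024). Their leave-one-out lemma is essentially the case $b=0$ of (5). At $b=0$, inequality (3) reads $\Pr\{M_m>0\}\le m/\gamma$, the classical bound of Daniels (1945) and Robbins (1954).

The induction (7) is modeled on the textbook inductive proof of Lundberg's inequality in ruin theory. The recursion (3) is a finite-sample counterpart of the renewal equation behind the Pollaczek–Khinchine formula. See Asmussen (2000) for background on both results.

The exact law of $M_m$ has long been known as a finite sum (Dempster, 1959; Dwass, 1959; Pyke, 1959). It also arises in queues with periodic arrivals (Hajek, 1994). The random-sum description in Appendix A is another form of this law, in the tradition of ladder-point decompositions (see Dwass, 1974), and we do not claim it as new. Our contribution is the direct route from the leave-one-out argument to the FDP bound. None of the results cited in this section is assumed in our proofs.

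## 4. Conclusion

The KR bound for sorted p-values follows from one change of variables and an induction on the number of nulls. The same proof gives every confidence level and every regularization $a>0$. The resulting constant is the one in part 1 of KR's Theorem 4 for online testing, so the sorted and online bounds now hold over the same range of parameters.

## Appendix A. Proof of Proposition 1

**Equality in Lemma 1 when $\gamma\ge m$.** The sample points are almost surely distinct, so (4) is an equality. For equality in (5), it suffices to show that each $y\in J$ with $y>M_{m-1}$ belongs to $f(A)$.

For such $y$ we have $f(1)=m-\gamma\le0<y\le\max f$. The set $\{t:f(t)\ge y\}$ is closed, since $f$ is right-continuous and jumps only upward. It therefore has a largest element $s$, and $s<1$. Right-continuity gives $f(s)=y$. If $U_m=s$, then $X_m\le M_{m-1}<y$ to the left of $s$, while $X_m(s)=y>b$ and $X_m=f<y$ to the right of $s$. Thus $s\in A$, as required.

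**The law of $M_n$.** Take $\theta$ and $\gamma=cn$ as in the proof of Theorem 1. Then $c>1$ and $\beta_n=\Pr\{M_n>ca\}$. For $1\le m\le n$, equality in (3) describes the law of $M_m$. With probability $m/\gamma$ it is the law of $M_{m-1}$ plus an independent uniform, and otherwise it is a point mass at zero.

Let $S_k$ be the sum of the first $k$ terms of a sequence of independent uniforms on $[0,1]$. Iterating the description above shows that $M_n$ has the law of $S_{K_n}$, where $K_n$ is independent of the uniforms and

$$
\Pr\{K_n\ge k\}=c^{-k}\prod_{i=0}^{k-1}\Bigl(1-\frac in\Bigr)_+,\qquad k\ge0.
$$

These probabilities increase with $n$ to $c^{-k}$. Since $S_k$ increases with $k$, it follows that $\beta_n$ increases to $\psi(ca)$. Here $\psi(b)\equiv\Pr\{S_K>b\}$, where $K$ is independent of the uniforms and $\Pr\{K\ge k\}=c^{-k}$. Theorem 1 gives $\psi(ca)\le\alpha$.

**The lower bound.** We have $\psi(b)=1$ for $b<0$. Conditioning on $K\ge1$ and on the first summand gives

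$$
\psi(b)=\frac1c\int_0^1\psi(b-u)\,du,\qquad b\ge0.
$$

The function $e^{-\theta(b+1)}$ satisfies the same equation, and hence so does $d(b)\equiv e^{-\theta(b+1)}-\psi(b)$. Let $\delta\equiv\sup_{b\ge-1}\max\{d(b),0\}$, which is at most $1$. Since $d\le0$ on $[-1,0)$, the equation gives $\delta\le\delta/c$, so $\delta=0$. Therefore

$$
\psi(ca)\ge e^{-\theta(ca+1)}=\frac{\alpha}{1+\log(1/\alpha)/a}.\qquad\square
$$
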